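# Incrementally strongly unimodal nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-input single-output state-space models, possibly nonlinear and time-varying, that diminish the sign changes of input *differences* in an order-preserving way, for differences with at most $k-1$ sign changes. For $k=2$ and stable linear time-invariant (LTI) systems, this is strong unimodality. We show that a continuously differentiable model has this property if and only if the impulse responses of all its linearizations are totally positive of order $k$. For analytic models of uniform relative degree $r$, it is further equivalent to sign conditions on $\min\{k,r+1\}$ compound systems along every analytic input. This extends the LTI characterization of Grussler and Sepulchre to nonlinear systems and to every order.

## I. Introduction

A positive system preserves the sign of its input, and a strongly unimodal system preserves a single peak. Grussler and Sepulchre [1] linked these properties for LTI systems. Starting from Ibragimov's theorem on log-concave densities [2], they expressed strong unimodality through the external positivity of the system and of one compound system. They named higher orders, time-varying systems and nonlinear systems as plausible extensions.

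Most subsequent input-output results are linear. Discrete-time LTI systems of every positivity order are characterized through compound systems in [3], under a condition on the poles in the Toeplitz case. Variation bounding operators are treated in [4], [5]. The underlying theory of kernels is in [6], with a characterization of translation kernels of order three in [7]. In [1], [3], nonlinearities enter as static monotone maps in a cascade.

For nonlinear dynamics, the existing tests concern the state. They impose an invariant cone [8], or a sign structure on the Jacobian [9], [10]. In discrete time, [11] assumes that the Jacobian *averaged between two states* is oscillatory, and points out that this does not follow from the pointwise property. An incremental nonlinear version of relaxation, which is a property of the Hankel operator, was recently proposed in [12]. We know of no necessary and sufficient nonlinear counterpart of the theorem in [1].

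The present paper provides one for the incremental form of strong unimodality and its higher-order analogues. There are two steps.

- For $C^1$ models, the incremental property is equivalent to the same property of all linearizations (Theorem 1). No condition on their averages is needed.
- For analytic models with uniform relative degree, it is equivalent to positivity conditions on compound systems (Theorem 2). The LTI case with $k=2$ is the theorem of [1], with one strict inequality that turns out to be necessary.

For a time-invariant system started at an equilibrium, the incremental property implies that continuous, piecewise smooth unimodal inputs give unimodal outputs. We do not claim the converse for general nonlinear systems.

The first step rests on the inequality theorem of Gale and Nikaidô [13]. Their linear sign non-reversal criterion was connected to total positivity in [14], and the case $k=2$ is related to the single-crossing results of [15]. The second step adapts the Wronskian elimination of Pólya [16] and Karlin [6, Ch. 2] to causal kernels, which are not smooth across the diagonal.

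After the preliminaries in Section II, Section III reviews the LTI case. Section IV introduces the incremental property, and Section V contains the state-space characterization. Interconnections are treated in Section VI, and Section VII concludes. All proofs are collected in the appendix.

## II. Preliminaries

### A. Notations

For $j\ge1$, let $\mathcal V_j$ be the set of right-continuous $w:[0,\infty)\to\mathbb R$ for which there are **no** times $t_1<\dots<t_j$ with $(-1)^iw(t_i)>0$ for all $i$. Equivalently, there are $0=\tau_0\le\dots\le\tau_j=\infty$ with

$$(-1)^{i-1}w\ge0\quad\text{on }[\tau_{i-1},\tau_i),\qquad 1\le i\le j. \tag{1}$$

Indeed, (1) excludes such times. Conversely, put $\tau_i=\inf\{t\ge\tau_{i-1}:(-1)^iw(t)>0\}$. If $\tau_j<\infty$, right-continuity lets us choose forbidden times $t_j,\dots,t_1$ in this order.

Thus $\mathcal V_1$ consists of the nonnegative signals, and $\mathcal V_2$ of those that change sign at most once, from $+$ to $-$. A right-continuous pointwise limit of signals in $\mathcal V_j$ lies in $\mathcal V_j$.

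The minors of a kernel $\gamma$ are written

$$\gamma\binom{t_1,\dots,t_j}{s_1,\dots,s_j}=\det\big(\gamma(t_i,s_l)\big)_{i,l=1}^j,\qquad t_1<\dots<t_j,\quad s_1<\dots<s_j.$$

The kernel is *$k$-positive* (totally positive of order $k$) if these are nonnegative for all $j\le k$. In a *confluent* minor, an entry $t^{\langle p\rangle}$ stands for the $p$ rows $\partial_t^i\gamma(t,\cdot)$, $0\le i<p$, and similarly for columns. Where $\gamma$ is smooth, confluent minors are limits of positive multiples of ordinary minors, so they inherit nonnegativity. We put $W_0[\gamma]=1$ and

$$W_j[\gamma](t,s)=\gamma\binom{t^{\langle j\rangle}}{s^{\langle j\rangle}}.$$

Finally, $\operatorname{Wr}$ denotes the Wronskian, $\wedge$ the exterior product, and $A^{[j]}$ the $j$-th additive compound of a matrix $A$.

### B. State-space models

We consider

$$\dot x=f(t,x,u),\qquad y=h(t,x),\qquad x(0)=x_0, \tag{2}$$

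where $x$ lies in an open subset of $\mathbb R^n$, $u$ lies in an open interval $U$, $y$ is scalar, and $f,h$ are $C^1$.

The set $\mathcal U$ of inputs consists of the right-continuous, piecewise continuous signals that map bounded intervals into compact subsets of $U$. We assume throughout that every $u\in\mathcal U$ gives a solution on $[0,\infty)$, and denote the output by $y_u$.

The linearization along $u$ is $(A(t),b(t),c(t))=(\partial_xf,\partial_uf,\partial_xh)$, evaluated on the trajectory. If $\Phi$ is the transition matrix of $A$, its impulse response is

$$g_u(t,s)=c(t)\Phi(t,s)b(s)\quad(t>s),\qquad g_u(t,s)=0\quad(t\le s).$$

It is right-continuous in $s$. We use two standard facts on finite horizons [17, Ch. 2].

- The map $u\mapsto y_u(t)$ is continuously differentiable in the supremum norm, with derivative $w\mapsto\int_0^\infty g_u(t,s)w(s)\,ds$.
- If inputs with values in a fixed compact subset of $U$ converge almost everywhere, then the states converge uniformly.

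## III. Strongly unimodal LTI systems

An LTI system is *strongly unimodal* if convolution with its impulse response $g$ preserves unimodality. For stable systems, this means that $g$ is log-concave [2], which gives the following test.

**Proposition 1 (LTI characterization [1]).** *A stable system $(A,b,c)$ with $g\not\equiv0$ is strongly unimodal if and only if $g>0$ and $\dot g^2-g\ddot g\ge0$ on $(0,\infty)$. The second function is the impulse response of $(A\oplus A,\ Ab\otimes Ab-b\otimes A^2b,\ c\otimes c)$, where $\oplus$ and $\otimes$ are the Kronecker sum and product.*

**Remark 1.** In [1], only $g\ge0$ is required. This is not sufficient. The function $g(t)=(t-1)^2e^{-t}$ is nonnegative and satisfies $\dot g^2-g\ddot g=2(t-1)^2e^{-2t}\ge0$. However, $g(0)>g(1)<g(2)$, so it is not unimodal.

## IV. Incrementally $k$-positive systems

A signal is unimodal when its derivative lies in $\mathcal V_2$. Since LTI systems commute with differentiation, strong unimodality amounts to the invariance of $\mathcal V_2$. For nonlinear systems, we ask for this invariance around every trajectory.

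**Definition 1 (Incremental $k$-positivity).** System (2) is *incrementally $k$-positive* if, for all $j\le k$ and $u,v\in\mathcal U$,

$$u-v\in\mathcal V_j\quad\Longrightarrow\quad y_u-y_v\in\mathcal V_j.$$

For $k=2$, it is called *incrementally strongly unimodal*.

The case $k=1$ is input-output monotonicity. The case $k=2$ adds that, if two inputs cross at most once, then their outputs cross at most once and in the same direction.

The mean value theorem expresses $y_u-y_v$ through the averaged kernel $\int_0^1g_{v+\theta(u-v)}\,d\theta$. This is a parallel interconnection of linearizations, and parallel interconnections can destroy strong unimodality even for first-order lags [1]. Nevertheless, the individual linearizations decide the matter.

**Theorem 1 (Linearization).** *For every $k\ge1$, system (2) is incrementally $k$-positive if and only if $g_u$ is $k$-positive for every $u\in\mathcal U$.*

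**Corollary 1 (Unimodality).** *Let (2) be time-invariant and incrementally $k$-positive, with $f(x_0,u_0)=0$. Let $u\in\mathcal U$ be continuous and piecewise $C^1$, with $u(0)=u_0$. Then, for $j\le k$,*

$$\dot u\in\mathcal V_j\quad\Longrightarrow\quad\dot y_u\in\mathcal V_j,$$

*where derivatives are taken from the right. In particular, if $k\ge2$, then $y_u$ is unimodal whenever $u$ is.*

## V. State-space characterization of incremental $k$-positivity

Let now $f$ and $h$ be real analytic. Along an analytic input $u\in\mathcal U$, define

$$b_1=b,\quad b_{i+1}=\dot b_i-Ab_i,\qquad c_1=c,\quad c_{i+1}=\dot c_i+c_iA.$$

Then $\partial_t^{i-1}\partial_s^{l-1}g_u(t,s)=c_i(t)\Phi(t,s)b_l(s)$ for $t>s$.

System (2) has *uniform relative degree $r$* if, along every analytic input, $c_ib_1\equiv0$ for $i<r$ and $c_rb_1$ has no zeros. This holds for every nonzero LTI system. It also holds for time-invariant control-affine systems that have relative degree $r$, in the usual sense, at every state.

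**Definition 2 (Compound systems).** The *$j$-th compound system* along $u$ is the linear time-varying system

$$\big(A^{[j]}(t),\ \ b_1(t)\wedge\dots\wedge b_j(t),\ \ c_1(t)\wedge\dots\wedge c_j(t)\big)$$

of order $\binom nj$. Its impulse response is denoted by $g^{[j]}$, with $g^{[j]}=0$ for $j>n$.

The transition matrix of $A^{[j]}$ is the $j$-th multiplicative compound of $\Phi$ [18]. Hence, by the Cauchy–Binet formula,

$$g^{[j]}(t,s)=\det\big(c_i(t)\Phi(t,s)b_l(s)\big)_{i,l=1}^j=W_j[g_u](t,s),\qquad t>s. \tag{3}$$

In particular, $g^{[j]}$ does not depend on the state coordinates. We can now state the main result.

**Theorem 2 (State-space characterization).** *Let $f,h$ be real analytic and let (2) have uniform relative degree $r$. Let $k\ge1$ and $m=\min\{k,r+1\}$. Then (2) is incrementally $k$-positive if and only if, along every analytic input and for all $t>s>0$,*

$$g^{[j]}(t,s)>0\quad(1\le j<m),\qquad g^{[m]}(t,s)\ge0,\qquad g^{[m]}(t,s)=0\ \text{ if }k>r+1. \tag{4}$$

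For $k=2$, we have $m=2$ regardless of $r$. The system is therefore incrementally strongly unimodal if and only if $g^{[1]}>0$ and the second compound system is externally positive, along every analytic input.

For $\dot x=f_0(x)+f_1(x)u$, $y=h(x)$, the second compound system reads

$$\Big((Df_0+uDf_1)^{[2]},\ \ f_1\wedge[f_0,f_1],\ \ dh\wedge(dL_{f_0}h+u\,dL_{f_1}h)\Big),$$

where $[f_0,f_1]=Df_1f_0-Df_0f_1$ and $L$ is the Lie derivative. In the LTI case, it becomes $(A^{[2]},\,Ab\wedge b,\,c\wedge cA)$, with impulse response $\dot g^2-g\ddot g$. This recovers Proposition 1.

Condition (4) also shows that zero dynamics limit the order of positivity.

**Corollary 2 (Relative degree).** *Under the assumptions of Theorem 2, the following hold.*

1. *If (2) is incrementally $(r+2)$-positive, then it is incrementally $k$-positive for all $k$.*
2. *Suppose that $n>r$ and that, along some analytic input, neither $b_1\wedge\dots\wedge b_n$ nor $c_1\wedge\dots\wedge c_n$ vanishes identically. Then (2) is not incrementally $(r+2)$-positive.*

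## VI. Linear and non-linear interconnections

By Definition 1, incremental $k$-positivity is preserved under well-defined serial interconnections, including those with static nondecreasing maps. Theorem 2 also gives exact answers for certain parallel and feedback interconnections.

**Example 1 (Feedforward loop).** Let $U=\mathbb R$, $\varepsilon>0$ and

$$\dot x_1=-a(x_1)+u,\qquad\dot x_2=-d(x_2)+\sigma(x_1)+\varepsilon u,\qquad y=x_2,$$

where $a,d,\sigma$ are analytic and globally Lipschitz, and $\sigma'>0$. Here $r=1$, and $g^{[1]}\ge\varepsilon\Phi_{22}>0$ because $A$ is Metzler. Further,

$$b_1=(1,\varepsilon)^{\mathsf T},\quad b_2=(a',\varepsilon d'-\sigma')^{\mathsf T},\quad c_1=(0,1),\quad c_2=(\sigma',-d').$$

Hence (3) gives

$$g^{[2]}(t,s)=\sigma'(x_1(t))\,\det\Phi(t,s)\,\big[\sigma'(x_1(s))+\varepsilon a'(x_1(s))-\varepsilon d'(x_2(s))\big].$$

States reached by analytic inputs are dense in the reachable set. The loop is therefore incrementally strongly unimodal if and only if

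$$\sigma'(x_1)+\varepsilon a'(x_1)\ge\varepsilon d'(x_2)$$

at every reachable state. It is incrementally $3$-positive if and only if equality holds at all these states.

For feedback around an all-pole system, the test at order $n$ reduces to two polynomials.

**Proposition 2 (Lur'e systems).** *Let $p$ be a real monic polynomial of degree $n$. Let $\varphi:\mathbb R\to\mathbb R$ be analytic, with finite $\alpha=\inf\varphi'$ and $\beta=\sup\varphi'$. Consider*

$$p\left(\tfrac d{dt}\right)y=\varphi(y)+u,\qquad U=\mathbb R,$$

*with state $(y,\dots,y^{(n-1)})$ and any fixed initial state. The following are equivalent.*

1. *The system is incrementally $n$-positive.*
2. *The system is incrementally $k$-positive for all $k$.*
3. *The polynomials $p-\alpha$ and $p-\beta$ have only real roots.*
4. *Started from any equilibrium, the system satisfies the implication in Corollary 1 for all $j\le n$.*

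**Example 2 (Pendulum).** The pendulum $\ddot y+\delta\dot y+\sin y=u$, $\delta>0$, is incrementally strongly unimodal if and only if $\delta\ge2$. This is a nonlinear version of the mass-spring-damper example in [1]. The same threshold occurs in the differential positivity analysis of [19].

**Example 3 (Three lags).** For $p(\lambda)=(\lambda+1)(\lambda+2)(\lambda+3)$, the conditions of Proposition 2 hold if and only if $|\varphi'|\le2/(3\sqrt3)$. The feedback slope may change sign along a trajectory.

## VII. Concluding remarks

The compound system characterization of strong unimodality does not require linearity or time-invariance. In incremental form, it holds for analytic models with uniform relative degree, and for every order of positivity.

Two limitations remain. Condition (4) ranges over all analytic inputs, so it is in general a characterization and not a finite test. Also, we have not characterized the nonlinear systems that preserve unimodality only in the non-incremental sense of Corollary 1, apart from the order-$n$ statement in Proposition 2.

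## Appendix

### A. Proofs

#### 1) Proof of Theorem 1

We use the following theorem of Gale and Nikaidô [13, Theorem 3]. *Let $F$ be a differentiable map from a closed box in $\mathbb R^j$ to $\mathbb R^j$, and let all principal minors of its Jacobian be positive everywhere. Then the componentwise inequalities $\theta\ge\theta'$ and $F(\theta)\le F(\theta')$ imply $\theta=\theta'$.*

*Sufficiency.* Let all $g_u$ be $k$-positive, let $j\le k$, and let $w=u-v\in\mathcal V_j$. Let $w_l$ equal $w$ on the $l$-th interval of (1) and zero elsewhere, so that $w_l=(-1)^{l-1}|w_l|$. For $\theta\in[0,1]^j$, the input

$$u_\theta=v+\sum_{l=1}^j\theta_lw_l$$

lies pointwise between $u$ and $v$, and hence belongs to $\mathcal U$.

Suppose that $y_u-y_v\notin\mathcal V_j$, as witnessed by $t_1<\dots<t_j$. Put $F_i(\theta)=(-1)^{i-1}y_{u_\theta}(t_i)$. Then $F(\mathbf 1)<F(0)$ in every component, where $\mathbf 1=(1,\dots,1)^{\mathsf T}$. The Jacobian $J$ of $F$ has entries

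$$J_{il}=(-1)^{i+l}\int g_{u_\theta}(t_i,s)\,|w_l(s)|\,ds.$$

The signs cancel in a principal minor. By multilinearity, the principal minor with index set $I$ is

$$\int\det\big(g_{u_\theta}(t_i,s_l)\big)_{i,l\in I}\ \prod_{l\in I}|w_l(s_l)|\,ds_l.$$

It is nonnegative, because the $w_l$ are supported on disjoint intervals in increasing order.

Consequently, for $\varepsilon>0$, all principal minors of the Jacobian of $F(\theta)+\varepsilon\theta$ are positive. For small $\varepsilon$, we also have $F(\mathbf 1)+\varepsilon\mathbf 1\le F(0)$. This contradicts the Gale–Nikaidô theorem.

*Necessity.* Fix $v\in\mathcal U$. We show by induction on $j\le k$ that the $j$-minors of $g_v$ are nonnegative, the empty minor being $1$.

Suppose that $M=(g_v(t_i,s_l))_{i,l=1}^j$ has $\det M<0$, and let $D=\operatorname{diag}(1,-1,1,\dots)$. The entries of $(DMD)^{-1}$ are $(j-1)$-minors of $M$ divided by $\det M$, so they are nonpositive. Hence

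$$z=-(DMD)^{-1}\mathbf 1\ge0,\qquad(MDz)_i=(-1)^i.$$

For small $\delta>0$, let $w$ equal $(-1)^{l-1}z_l/\delta$ on $[s_l,s_l+\delta)$ and zero elsewhere. Then $w\in\mathcal V_j$. By right-continuity, $\int g_v(t_i,s)w(s)\,ds\to(-1)^i$ as $\delta\to0$.

Fix a small $\delta$ and then a small $\varepsilon>0$. We obtain $v+\varepsilon w\in\mathcal U$ and $(-1)^i(y_{v+\varepsilon w}-y_v)(t_i)>0$ for all $i$. This contradicts Definition 1. ∎

#### 2) Proof of Corollary 1

The velocity $z=f(x,u)$ satisfies $\dot z=Az+b\dot u$ and $z(0)=0$. Therefore

$$\dot y_u(t)=\int g_u(t,s)\dot u(s)\,ds. \tag{5}$$

Let $w$ equal $\dot u$ on $[0,T)$ and zero afterwards, so that $w\in\mathcal V_j$. On $[0,T]$, the right side of (5) is the pointwise limit of $(y_{u+\varepsilon w}-y_u)/\varepsilon\in\mathcal V_j$ as $\varepsilon\downarrow0$. Thus $\dot y_u$ has no forbidden times in $[0,T]$, and $T$ is arbitrary. ∎

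#### 3) Proof of Theorem 2

We use the classical identity

$$\operatorname{Wr}(\phi_1,\dots,\phi_{i+1})=\phi_1^{i+1}\operatorname{Wr}\big((\phi_2/\phi_1)',\dots,(\phi_{i+1}/\phi_1)'\big). \tag{6}$$

The first lemma is a form of Pólya's mean value theorem [16].

**Lemma 1.** *Let $\phi=(\phi_1,\dots,\phi_j)^{\mathsf T}$ be smooth on an interval, with $\operatorname{Wr}(\phi_1,\dots,\phi_i)>0$ for $i<j$. For $\sigma<s$ in this interval, put*

$$\Delta=\det\big(\phi(\sigma),\phi(s),\phi'(s),\dots,\phi^{(j-2)}(s)\big).$$

*If $\operatorname{Wr}(\phi_1,\dots,\phi_j)$ is everywhere positive, everywhere nonnegative, or identically zero, then $\Delta$ is positive, nonnegative, or zero, respectively.*

*Proof.* For $j=1$, we have $\Delta=\phi_1(\sigma)$. For $j\ge2$, dividing $\phi$ by $\phi_1$ multiplies $\Delta$ and all Wronskians by positive factors. So assume $\phi_1=1$, and put $\psi=(\phi_2',\dots,\phi_j')^{\mathsf T}$. Subtracting the first column from the second gives

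$$\Delta=\int_\sigma^s\det\big(\psi(\tau),\psi(s),\dots,\psi^{(j-3)}(s)\big)\,d\tau.$$

The claim follows from (6) by induction. ∎

Let $I$ be an interval $(a,\infty)$. We call $\gamma$ a *causal kernel of degree $r$ on $I$* if $\gamma(t,s)=0$ for $t\le s$ and

$$\gamma(t,s)=(t-s)^{r-1}\kappa(t,s)\qquad\text{for }t>s,$$

where $\kappa$ is real analytic on $I\times I$ and $\kappa(t,t)\ne0$ for all $t\in I$.

**Lemma 2.** *A causal kernel $\gamma$ of degree $r$ is $k$-positive if and only if the functions $W_j=W_j[\gamma]$, in place of $g^{[j]}$, satisfy (4) for all $t>s$ in $I$.*

*Proof.* The case $k=1$ is immediate, so let $k\ge2$. Steps 1 and 2 prove sufficiency by induction on $r$. Steps 3 and 4 prove necessity.

*Step 1: sufficiency for $r=1$.* Here $\gamma>0$ and $W_2=\gamma^2\,\partial_t\partial_s\log\gamma\ge0$ for $t>s$. Consider a $2$-minor. If $t_1\le s_2$, then $\gamma(t_1,s_2)=0$ and the minor is nonnegative. Otherwise $[t_1,t_2]\times[s_1,s_2]$ lies in $\{t>s\}$, and integrating $\partial_t\partial_s\log\gamma$ over this rectangle gives the same conclusion.

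If $k>2$, then $W_2\equiv0$. Hence $\gamma(t,s)$ is the indicator of $\{t>s\}$ times a positive function of $t$ and a positive function of $s$. Every minor of this indicator is $0$ or $1$, so $\gamma$ is $k$-positive.

*Step 2: sufficiency for $r\ge2$.* Again $\gamma>0$ for $t>s$. Fix $s_0\in I$. For $t,s>s_0$, define

$$\hat\gamma(t,s)=\partial_t\frac{\gamma(t,s)}{\gamma(t,s_0)}\quad(t>s),\qquad\hat\gamma(t,s)=0\quad(t\le s).$$

This is a causal kernel of degree $r-1$ on $(s_0,\infty)$. By (6),

$$W_j[\hat\gamma](t,s)=\gamma(t,s_0)^{-(j+1)}\,\gamma\binom{t^{\langle j+1\rangle}}{s_0,\ s^{\langle j\rangle}},\qquad t>s>s_0.$$

Fix $t$, and apply Lemma 1 to $\phi_i(\sigma)=\partial_t^{i-1}\gamma(t,\sigma)$, $1\le i\le j+1$, on the interval $\{\sigma\in I:\sigma<t\}$. The Wronskians of these functions are $W_i(t,\sigma)$. Thus, for $j<m$, the function $W_j[\hat\gamma]$ inherits the sign condition that (4) imposes on $W_{j+1}$.

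So $\hat\gamma$ satisfies (4) with $(k,r)$ replaced by $(k-1,r-1)$. By induction, it is $(k-1)$-positive.

Now consider a minor of $\gamma$ with rows $t_0<\dots<t_j$ and columns $s_0<\dots<s_j$, where $1\le j<k$. If $t_0\le s_0$, its first row vanishes. Otherwise, divide each row by its first entry and take differences of consecutive rows. Since $r\ge2$, the function $\gamma(\cdot,s)/\gamma(\cdot,s_0)$ is locally absolutely continuous on $(s_0,\infty)$, also across $t=s$. Therefore

$$\gamma\binom{t_0,\dots,t_j}{s_0,\dots,s_j}=\prod_{i=0}^j\gamma(t_i,s_0)\int_{t_0}^{t_1}\!\!\cdots\!\int_{t_{j-1}}^{t_j}\hat\gamma\binom{\tau_1,\dots,\tau_j}{s_1,\dots,s_j}\,d\tau_j\cdots d\tau_1\ge0.$$

As $s_0$ was arbitrary, $\gamma$ is $k$-positive.

*Step 3: necessity of the inequalities.* Let $\gamma$ be $k$-positive. By confluence, $W_j\ge0$ for $j\le k$. We prove $W_j>0$ for $j<m$ by induction on $j$. Note that $j<m$ means $j+1\le k$ and $j\le r$.

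Suppose that $W_{j-1}>0$, but $W_j(t_0,s_0)=0$ for some $t_0>s_0$. For $s_0<s<t_0<t$, put

$$P(s)=\gamma\binom{t_0^{\langle j\rangle}}{s_0^{\langle j-1\rangle},\,s}\ge0,\qquad Q(t)=\gamma\binom{t_0^{\langle j-1\rangle},\,t}{s_0^{\langle j\rangle}}\ge0.$$

Sylvester's determinant identity gives

$$0\le W_{j-1}(t_0,s_0)\,\gamma\binom{t_0^{\langle j\rangle},\,t}{s_0^{\langle j\rangle},\,s}=W_j(t_0,s_0)\,\gamma\binom{t_0^{\langle j-1\rangle},\,t}{s_0^{\langle j-1\rangle},\,s}-P(s)Q(t)=-P(s)Q(t).$$

Hence $P\equiv0$ on $(s_0,t_0)$ or $Q\equiv0$ on $(t_0,\infty)$. We exclude both cases.

The function $P$ is a linear combination of $\partial_t^{i-1}\gamma(t_0,\cdot)$, $1\le i\le j$, whose last coefficient is $W_{j-1}(t_0,s_0)\ne0$. As $s\uparrow t_0$, these functions have the distinct exact orders $(t_0-s)^{r-i}$. Thus $P\not\equiv0$.

Likewise, $Q$ is a linear combination of $\partial_s^{l-1}\gamma(\cdot,s_0)$, $1\le l\le j$, with the same nonzero last coefficient. These functions are analytic on $(s_0,\infty)$ and have the distinct exact orders $(t-s_0)^{r-l}$ as $t\downarrow s_0$. Thus $Q$ cannot vanish on an interval. This is the desired contradiction.

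*Step 4: necessity of $W_{r+1}\equiv0$ for $k\ge r+2$.* Fix $s_1<\dots<s_{r+1}<\tau<t$. For small $\delta>0$, consider the nonnegative minor of order $r+2$ with

$$\text{rows }\ \tau-(r-1)\delta,\ \dots,\ \tau,\ \tau+\delta,\ t,\qquad\text{columns }\ s_1,\dots,s_{r+1},\ \tau.$$

For $i\le r+1$, replace row $i$ by the $(i-1)$-th forward difference of the first $i$ rows. This does not change the determinant. The new entries are as follows.

- In column $s_l$, row $i$ contains $\delta^{i-1}\big(\partial_t^{i-1}\gamma(\tau,s_l)+o(1)\big)$.
- In the last column, the first $r$ rows vanish, and row $r+1$ contains $\gamma(\tau+\delta,\tau)=\delta^{r-1}\big(\kappa(\tau,\tau)+o(1)\big)$.

Divide row $i\le r$ by $\delta^{i-1}$ and row $r+1$ by $\delta^{r-1}$, and let $\delta\to0$. Row $r+1$ tends to $(0,\dots,0,\kappa(\tau,\tau))$. Expansion along this row yields

$$-\kappa(\tau,\tau)\,\gamma\binom{\tau^{\langle r\rangle},\,t}{s_1,\dots,s_{r+1}}\ge0.$$

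Here $\kappa(\tau,\tau)>0$ because $\gamma\ge0$, and the displayed minor is nonnegative. So this minor is zero. Passing to the confluent limit $t\downarrow\tau$ and $s_l\to s$ gives $W_{r+1}(\tau,s)=0$ for all $s<\tau$. ∎

*Conclusion of the proof of Theorem 2.* For an analytic input, $c(t)\Phi(t,s)b(s)$ is analytic on $(0,\infty)^2$. Its $(i-1)$-th derivative in $t$ at $t=s$ is $c_i(s)b_1(s)$. Hence $g_u$ is a causal kernel of degree $r$ on $(0,\infty)$. By (3) and Lemma 2, condition (4) along $u$ is equivalent to $k$-positivity of $g_u$ on $(0,\infty)^2$.

By Theorem 1, it remains to pass from analytic inputs to an arbitrary $u\in\mathcal U$. Fix $T>0$. Extend $u|_{[0,T]}$ to $\mathbb R$ by constants, and convolve it with Gaussian densities whose variances tend to zero. This gives analytic inputs $u_\nu$ with values in a fixed compact subinterval of $U$. They converge to $u$ at each of its continuity points in $(0,T)$.

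The states converge uniformly on $[0,T]$. The matrices $A$ then converge in $L_1$, so the transition matrices converge uniformly. Thus $g_{u_\nu}(t,s)\to g_u(t,s)$ whenever $t\le T$ and $s>0$ is a continuity point of $u$. The corresponding minors of $g_u$ of order at most $k$ are therefore nonnegative. Right-continuity covers the remaining values of $s$, and a row with $t=0$ vanishes. Since $T$ is arbitrary, $g_u$ is $k$-positive. ∎

#### 4) Proof of Corollary 2

Condition (4) is the same for all $k\ge r+2$, which proves the first claim.

For the second, suppose that $g^{[r+1]}\equiv0$. For fixed $s$, the analytic functions $\partial_s^lg_u(\cdot,s)$, $0\le l\le r$, have zero Wronskian on $(s,\infty)$. They are therefore linearly dependent, and $n>r$ gives $g^{[n]}\equiv0$. On the other hand, by (3),

$$g^{[n]}(t,s)=\det\big(c_1(t)^{\mathsf T},\dots,c_n(t)^{\mathsf T}\big)\,\det\Phi(t,s)\,\det\big(b_1(s),\dots,b_n(s)\big).$$

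The middle factor is positive, and the two analytic outer factors have only isolated zeros. This is a contradiction. ∎

#### 5) Proof of Proposition 2

We use two classical results. A linear differential equation of order $n$ is *disconjugate* on an interval if no nontrivial solution has $n$ zeros there, counting multiplicities.

- *Schoenberg's theorem [20].* Let $g\ge0$ be integrable with positive integral, and let $g(t-s)$ be $k$-positive for all $k$. Then the reciprocal of the Laplace transform of $g$ extends to an entire function with only real zeros.
- *Comparison theorem [21], [22].* Let $\mathcal L$ be a monic linear differential operator with continuous coefficients, and let $q_1\le q\le q_2$ be continuous. If $\mathcal Lz=q_1z$ and $\mathcal Lz=q_2z$ are disconjugate on a compact interval, then so is $\mathcal Lz=qz$.

The Lur'e system has $r=n$, so $g^{[r+1]}\equiv0$. Its linearization is

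$$p\left(\tfrac d{dt}\right)z=q(t)z+w,\qquad q=\varphi'(y)\in[\alpha,\beta].$$

Along an analytic input, the functions $z_l=\partial_s^lg_u(\cdot,s)$, $0\le l<n$, extend to solutions of the homogeneous equation. The solution $z_l$ has a zero of exact order $n-1-l$ at $s$. These solutions are therefore independent, and $g^{[n]}=\operatorname{Wr}(z_0,\dots,z_{n-1})$ has no zeros.

*1 ⇒ 2.* Theorem 2 gives $g^{[j]}>0$ for $j<n$ and $g^{[n]}\ge0$. Hence $g^{[n]}>0$, and (4) holds for every $k$. The implication 2 ⇒ 1 is trivial.

*2 ⇒ 3.* Fix $\eta\in\mathbb R$. Choose a smooth $y$ with the given initial state and with $y(t)=\eta$ for $t\ge1$, and put $u=p(\tfrac d{dt})y-\varphi(y)$. For $s\ge1$, we have $g_u(t,s)=g(t-s)$, where $g$ is the impulse response of $1/(p-\varphi'(\eta))$.

By Theorem 1 and translation invariance, $g(t-s)$ is $k$-positive for all $k$. Schoenberg's theorem, applied to $e^{-\mu t}g(t)$ with $\mu$ large, shows that $p-\varphi'(\eta)$ has only real roots. Taking limits gives the same for $p-\alpha$ and $p-\beta$.

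*3 ⇒ 2.* By Rolle's theorem, the homogeneous equations with $q\equiv\alpha$ and $q\equiv\beta$ are disconjugate. By comparison, so is every equation with $\alpha\le q\le\beta$.

Suppose that $g^{[j]}(t,s)=0$ for some $j\le n$ and $t>s$. Then a nontrivial combination of $z_0,\dots,z_{j-1}$ has $j$ zeros at $t$ and $n-j$ zeros at $s$, which is impossible. The same argument applies to each coefficient $q_\theta=(1-\theta)\alpha+\theta q$, $\theta\in[0,1]$. By continuity, the sign of $g^{[j]}(t,s)$ does not depend on $\theta$.

At $\theta=0$, the system is a cascade of real first-order lags. Each lag satisfies (4) for every $k$, so the cascade is incrementally $k$-positive for every $k$. By Theorem 2, the sign is positive. Hence (4) holds for every $k$.

*3 ⇒ 4.* Condition 3 does not involve the initial state. Thus 2 holds from every equilibrium, and Corollary 1 applies.

*4 ⇒ 3.* Start at the equilibrium $y\equiv\eta$, with constant input $u_0$. Apply $u=u_0+\varepsilon\int_0^tw$, where $w\in\mathcal V_j$ is piecewise continuous and $j\le n$. By (5), as $\varepsilon\downarrow0$, the signal $\dot y_u/\varepsilon\in\mathcal V_j$ converges pointwise to the response of $1/(p-\varphi'(\eta))$ to $w$.

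This LTI system is therefore incrementally $n$-positive. Applying 1 ⇒ 3 to it shows that $p-\varphi'(\eta)$ has only real roots. Taking limits gives condition 3. ∎
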